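# Local Error Bounds for Sampled Convex Integral Functions via the Fenchel Conjugate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate how well a convex integral function $I_f=\int_T f_t\,d\mu$ can be minimized from $2m$ independently sampled functions $f_t$. The integrand is convex and normal on a Suslin locally convex space and has an integrable lower bound. We show that one point, the barycenter of approximate minimizers of $2^m$ finite sums, satisfies dimension-free error bounds governed by the Jensen gap of the conjugate $(I_f)^*$ at the origin. Without continuity conditions, the bound concerns a contraction of this point towards a minimizer. It involves the approximate subdifferentials of the data at that minimizer, and a geometrically small multiple of the error of a single finite sum. When the differences $f_t-I_f$ are uniformly Lipschitz, the contraction and the remainder disappear. If, in addition, the gap satisfies a doubling condition, the bound is optimal up to a constant for each individual objective, in the sense of the average error over a family of its linear perturbations.

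**Keywords:** Convex integral functions, approximate subdifferentials, Fenchel conjugate, stochastic programming, local minimax bounds.

**2020 Mathematics Subject Classification:** 90C15, 49N15, 49J52, 46B09.

## 1. Introduction

Let $(f_t)_{t\in T}$ be proper lower semi-continuous (lsc) convex functions on a locally convex space $X$, indexed by a probability space $(T,\mathcal E,\mu)$. The calculus of
$$I_f(x):=\int_T f_t(x)\,d\mu$$
is modelled on that of finite sums. For instance, the sum rule of Hiriart-Urruty and Phelps [10] has the continuous counterpart
$$\partial_\varepsilon I_f(x)=\operatorname{cl}^{w^*}\Big(\bigcup\Big\{\int_T\partial_{\varepsilon(t)}f_t(x)\,d\mu:\ \varepsilon(\cdot)\ge0,\ \int_T\varepsilon(t)\,d\mu\le\varepsilon\Big\}\Big),\quad\varepsilon>0.\tag{1}$$
It was given by Hantoute and Jourani [9] in Suslin spaces, together with a formula for $(I_f)^*$; see also [4]. No qualification condition is imposed, because the tolerance $\varepsilon(t)$ may vary with $t$.

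Formula (1) uses all the functions $f_t$, and its closure carries no rate. In stochastic programming only finitely many of them are available. We therefore study the quantitative passage from finite sums to the integral: given $2m$ sampled functions, for how small an $\varepsilon$ can one find a point $x$ with $0\in\partial_\varepsilon I_f(x)$? We seek the answer for each individual $I_f$, rather than for the worst member of a class.

Throughout, $X$ is Suslin and $f$ has an integrable lower bound. Arrange the sample in $m$ pairs. Choosing one function from each pair gives $2^m$ finite sums. Take an $\eta$-minimizer of each, and let $\hat x$ be the barycenter of these points. Its error will be measured by the Jensen gap
$$D_F(s;u):=\mathbb E_\xi\,F^*\Big(\frac sm\sum_{i=1}^m\xi_iu_i\Big)-F^*(0),\qquad u=(u_1,\dots,u_m)\in(X^*)^m,\tag{2}$$
where $F=I_f$ and the $\xi_i$ are independent symmetric signs.

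Suppose first that the differences $f_t-I_f$ are Lipschitz with respect to the support function of a symmetric convex set $G\subset X^*$, and put $\omega_F(s):=\sup_{u\in G^m}D_F(s;u)$. We prove that
$$\mathbb E\,I_f(\hat x)-\inf I_f\le2\eta+\sum_{j\ge1}2^{-j}\,\omega_{I_f}\big(4j(j+1)\big).\tag{3}$$
Conversely, for every $F$ with $\omega_F(1)<+\infty$, every method has average error at least $\frac13\omega_F(1/16)$ on a family of linear perturbations of $F$. When $\omega_F$ is doubling, the two bounds agree up to a constant. Thus the conjugate determines the local difficulty of the problem, in every dimension and every geometry. The point $\hat x$ attains it without any knowledge of $F$ or $G$.

Without continuity conditions, the role of $G$ is taken over by the sets appearing in (1). If $z$ minimizes $I_f$, we prove for every $J\ge1$ that
$$\mathbb E\,I_f\Big(\frac{z+\hat x}2\Big)-\inf I_f\le2\eta+\Omega(4J)+2^{-J}R_0.\tag{4}$$
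Here $R_0$ is the same error for a single finite sum, and $\Omega(s)$ is the upper expectation of
$$\sup\Big\{D_{I_f}(s;u)-\frac1m\sum_{i=1}^m\varepsilon_i:\ \varepsilon_i\ge0,\ u_i\in\partial_{\varepsilon_i}f_{t_i}(z)\Big\}.$$
Only approximate subdifferentials at the one point $z$ enter, and their tolerances are charged on average, as in (1).

The closest earlier results are the following.

- Minimizing a single finite sum can fail in high dimension [17], [6]. Its worst-case error is the Rademacher average of linear forms plus a dimensional term [2].
- Zhu, Chatterjee, Duchi and Lafferty [23] introduced a local minimax complexity for individual convex functions, in a model with noisy subgradients. They attained it adaptively in dimension one, up to logarithms and for moduli of polynomial growth. They raised the questions of the dimension, of the logarithms, and of general integral objectives. Estimate (3) and its converse address these questions in the model where whole functions are sampled and the error is measured in function values.
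- Instance-dependent bounds are known for smooth problems, asymptotically [5] and, under strong convexity, for finite samples [7], [12].
- For linear objectives, a local minimax theory based on the remainder of the support function is developed in [21].
- Adaptation to uniform convexity, up to a logarithm, is obtained in [13].

We are not aware of earlier dimension-free local bounds for general convex integrands.

Several ingredients of the proofs are known. Averaging over subsamples is Breiman's bagging [1], whose stability in Hilbert and Banach spaces is studied in [18]. Paired samples appear in [20], and penalized Rademacher averages in [15]. The lower bound localizes the usual argument with hidden signs; compare [19]. The main new step is an inequality of Caccioppoli type for the multi-affine interpolation of the $2^m$ minimizers (Proposition 3.3). It is iterated as in regularity theory [8].

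Section 2 fixes the notation and the sampling scheme. Section 3 establishes the inequality just mentioned. Section 4 contains the error bounds, the lower bound and the applications.

## 2. Notation and preliminary results

The space $X$ is a real Hausdorff locally convex Suslin space with dual $X^*$, and $\Gamma_0(X)$ is the set of proper lsc convex functions on $X$. For a proper function $\varphi$, we write $\varphi^*(u):=\sup_x\{\langle u,x\rangle-\varphi(x)\}$. For $x\in\operatorname{dom}\varphi$ and $\varepsilon\ge0$,
$$\partial_\varepsilon\varphi(x):=\{u\in X^*:\ \varphi(x)+\varphi^*(u)-\langle u,x\rangle\le\varepsilon\}.$$
If $\varphi\in\Gamma_0(X)$, then $\varphi^{**}=\varphi$, and $\partial_\varepsilon\varphi(x)\neq\emptyset$ for $\varepsilon>0$ [22]. Indicator functions are denoted by $\mathrm i_A$, and $\sigma_G(x):=\sup_{u\in G}\langle u,x\rangle$.

The probability space $(T,\mathcal E,\mu)$ is complete, and so are its powers by convention. The function $f$ is a convex normal integrand: it is $\mathcal E\otimes\mathcal B(X)$-measurable and $f_t\in\Gamma_0(X)$ for all $t$. Our standing assumption is
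$$\operatorname{dom}I_f\ne\emptyset\quad\text{and}\quad f_t\ge\beta(t)\ \text{ for some }\beta\in L^1(T).\tag{5}$$
Then $I_f$ is proper, convex and Borel, and $\alpha:=\inf I_f=-(I_f)^*(0)$ is finite. We put
$$e(x):=I_f(x)-\alpha.$$
Thus $e(x)$ is the least $\varepsilon$ for which $0\in\partial_\varepsilon I_f(x)$. Other subgradients $x^*$ are treated by replacing $f_t$ with $f_t-x^*$, provided that (5) persists.

Fix $m\ge1$ and $\eta\ge0$. An *$\eta$-solver* is a measurable map $a:T^m\to X$ such that, almost everywhere, $a(t_1,\dots,t_m)$ minimizes $\frac1m\sum_if_{t_i}$ to within $\eta$. For $\eta>0$, solvers exist by the projection and selection theorems [3, Theorems III.22 and III.23]. Comparing with a fixed point of $\operatorname{dom}I_f$ and then optimizing over that point gives
$$\frac1m\sum_{i=1}^m\int_{T^m}f_{t_i}\big(a(t_1,\dots,t_m)\big)\,d\mu^m\le\alpha+\eta.\tag{6}$$

The sample consists of $2m$ independent variables $t_i^+,t_i^-$, $1\le i\le m$, with law $\mu$. The corresponding expectation is $\mathbb E$. For a fixed, arbitrary $\eta$-solver $a$, set
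$$x_\nu:=a(t_1^{\nu_1},\dots,t_m^{\nu_m})\quad(\nu\in\{-1,1\}^m),\qquad\hat x:=2^{-m}\sum_\nu x_\nu.\tag{7}$$
Linear combinations of measurable maps into $X$ are measurable, because the finite powers of $X$ are hereditarily Lindelöf.

Let $F$ be proper and bounded below. The function $s\mapsto D_F(s;u)$ in (2) is convex and even, and vanishes at $0$. Hence it is nonnegative and nondecreasing on $\mathbb R_+$, and
$$D_F(s/2;u)\le\tfrac12D_F(s;u).\tag{8}$$
For a nonempty symmetric convex set $G\subset X^*$, the modulus
$$\omega_F(s):=\sup_{u\in G^m}D_F(s;u)$$
has the same properties. It is a local quantity. Indeed, with $S_\varepsilon:=\{F\le\inf F+\varepsilon\}$,
$$F^*(\zeta)-F^*(0)=\sup_{\varepsilon>0}\Big\{\sup_{x\in S_\varepsilon}\langle\zeta,x\rangle-\varepsilon\Big\}.$$

We say that $f$ has *$G$-Lipschitz fluctuations* if, for a.e. $t$, we have $\operatorname{dom}f_t=\operatorname{dom}I_f$ and
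$$(f_t-I_f)(x')-(f_t-I_f)(x)\le\sigma_G(x'-x)\quad\text{for all }x,x'\in\operatorname{dom}I_f.\tag{9}$$
This requires neither continuity of $I_f$ nor boundedness of its domain.

## 3. Exchange inequalities and localization

We interpolate the points $x_\nu$ by the multi-affine map
$$x(w):=\sum_\nu\Big(\prod_{i=1}^m\frac{1+\nu_iw_i}2\Big)x_\nu,\qquad w\in[-1,1]^m,$$
so that $x(0)=\hat x$. Let $x_i^\pm(w)$ be the value obtained when $w_i$ is replaced by $\pm1$.

**Lemma 3.1.** *Fix $w\in[-1,1]^m$ and write $x_i^\pm:=x_i^\pm(w)$.*

(i) *We have $x(w)=\frac{1+w_i}2x_i^++\frac{1-w_i}2x_i^-$. The points $x_i^+$ and $x_i^-$ have the same law, and $x_i^\pm$ does not depend on $t_i^\mp$.*

(ii) *For either sign, $\frac1m\sum_i\mathbb E\,f_{t_i^\pm}(x_i^\pm)\le\alpha+\eta$.*

(iii) *Let $d=(d_1,\dots,d_m)$ have independent, finitely valued coordinates of mean $0$ and variance $\delta^2$, with $w+d\in[-1,1]^m$. Then*
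$$\mathbb E_d\big[d_i\,x(w+d)\big]=\frac{\delta^2}2(x_i^+-x_i^-).$$

**Proof.** (i) The map $x(\cdot)$ is affine in $w_i$, and $x_i^\pm$ involves only the points $x_\nu$ with $\nu_i=\pm1$. Interchanging $t_i^+$ and $t_i^-$ preserves the law of the sample and interchanges $x_i^+$ and $x_i^-$.

(ii) The point $x_i^+$ is a convex combination, with deterministic weights, of the $x_\nu$ with $\nu_i=1$. For each such $\nu$, the vector $(t_j^{\nu_j})_j$ has law $\mu^m$. By convexity,
$$\mathbb E\,f_{t_i^+}(x_i^+)\le\int_{T^m}f_{t_i}\big(a(t_1,\dots,t_m)\big)\,d\mu^m,$$
and (6) applies. The other sign is treated in the same way.

(iii) Averaging $x(w+d)$ over the $d_j$ with $j\ne i$ gives $x(w)+\frac{d_i}2(x_i^+-x_i^-)$. Multiply by $d_i$ and average. □

Next we compare each function at a point that depends on it with the same function at a point that does not. Let $\theta\in\,]0,1]$ and $z\in\operatorname{dom}I_f$, where $z$ must minimize $I_f$ if $\theta<1$. Let $U_t\subset X^*\times\mathbb R_+$, $t\in T$, be nonempty sets; no measurability in $t$ is required. Put
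$$y(x):=z+\theta(x-z),\qquad\rho_t(v):=\sup_{(u,\varepsilon)\in U_t}\{\theta\langle u,v\rangle-(1-\theta)\varepsilon\}.$$
We call $(z,\theta,U)$ *admissible* if, for all $t,t'$ outside a negligible set and all $x,x'\in X$,
$$\begin{aligned}f_{t'}(y(x))+f_t(y(x'))\le{}&(1-\theta)\big(f_t(z)+f_{t'}(z)\big)+\theta\big(f_t(x)+f_{t'}(x')\big)\\&+\rho_t(x'-x)+\rho_{t'}(x-x').\end{aligned}\tag{10}$$

**Lemma 3.2.** *The triple $(z,\theta,U)$ is admissible in each of the following cases.*

(i) *$f_t=h+\varphi_t$ with $h,\varphi_t\in\Gamma_0(X)$, and $U_t=\{(u,\varepsilon):\ \varepsilon\ge0,\ u\in\partial_\varepsilon\varphi_t(z)\}$ for a.e. $t$.*

(ii) *$f$ has $G$-Lipschitz fluctuations, $\theta=1$ and $U_t=G\times\{0\}$.*

**Proof.** We may assume that $f_t(z)$, $f_{t'}(z)$, $f_t(x)$ and $f_{t'}(x')$ are finite.

(i) Take $u\in\operatorname{dom}\varphi_t^*$ and let $\varepsilon:=\varphi_t(z)+\varphi_t^*(u)-\langle u,z\rangle$. Then $(u,\varepsilon)\in U_t$, and $\langle u,x-z\rangle\le\varphi_t(x)-\varphi_t(z)+\varepsilon$. Hence
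$$\begin{aligned}\langle u,y(x')\rangle-\varphi_t^*(u)&=\varphi_t(z)-\varepsilon+\theta\langle u,x-z\rangle+\theta\langle u,x'-x\rangle\\&\le(1-\theta)\varphi_t(z)+\theta\varphi_t(x)+\theta\langle u,x'-x\rangle-(1-\theta)\varepsilon.\end{aligned}$$
Since $\varphi_t^{**}=\varphi_t$, taking the supremum over $u$ yields
$$\varphi_t(y(x'))\le(1-\theta)\varphi_t(z)+\theta\varphi_t(x)+\rho_t(x'-x).$$
Add to this the same inequality with $(t,x)$ and $(t',x')$ interchanged. Then add the convexity inequalities for $h(y(x))$ and $h(y(x'))$. The sum is (10).

(ii) Add (9) to the same inequality with $(t,x)$ and $(t',x')$ interchanged. The terms in $I_f$ cancel. □

For an admissible triple, define
$$R(w):=\mathbb E\,e\big(y(x(w))\big),\qquad R_0:=\int_{T^m}e(y(a))\,d\mu^m.$$
Convexity gives
$$0\le R(w)\le R_0\quad\text{for all }w\in[-1,1]^m.\tag{11}$$
The next result bounds the error at $w$ by one half of the mean error around $w$, plus a term involving only the conjugate.

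**Proposition 3.3.** *Let $(z,\theta,U)$ be admissible. Let $w$, $d$ and $\delta>0$ be as in Lemma 3.1(iii), with $d$ independent of the sample. Let $\psi:T^m\to[0,+\infty]$ be measurable. Suppose that, for a.e. $(t_1,\dots,t_m)$, all $(u_i,\varepsilon_i)\in U_{t_i}$ and both signs,*
$$\mathbb E_d\,(I_f)^*\Big(\pm\frac4{m\delta^2}\sum_id_iu_i\Big)-(I_f)^*(0)-\frac{2(1-\theta)}m\sum_i\varepsilon_i\le\psi(t_1,\dots,t_m).\tag{12}$$
*Then*
$$R(w)\le\eta+\frac12\,\mathbb E_dR(w+d)+\frac12\int_{T^m}\psi\,d\mu^m.\tag{13}$$

**Proof.** Write $x_i^\pm:=x_i^\pm(w)$. We proceed in three steps.

*Step 1.* Apply (10) with $(t,x)=(t_i^+,x_i^+)$ and $(t',x')=(t_i^-,x_i^-)$, and average over $i$. Almost surely,
$$\begin{aligned}\frac1{2m}\sum_{i,\pm}f_{t_i^\mp}\big(y(x_i^\pm)\big)\le{}&\frac{1-\theta}{2m}\sum_{i,\pm}f_{t_i^\pm}(z)+\frac\theta{2m}\sum_{i,\pm}f_{t_i^\pm}(x_i^\pm)\\&+\frac{\Delta^++\Delta^-}2,\end{aligned}\tag{14}$$
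where $\Delta^\pm:=\frac1m\sum_i\rho_{t_i^\pm}(x_i^\mp-x_i^\pm)$.

*Step 2.* We bound $\Delta^\pm$ for a fixed sample. Choose $(u_i,\varepsilon_i)\in U_{t_i^-}$, and put $\zeta:=\frac4{m\delta^2}\sum_id_iu_i$. Since $\mathbb E_d\zeta=0$, Lemma 3.1(iii) gives
$$\mathbb E_d\big\langle\zeta,y(x(w+d))\big\rangle=\frac{2\theta}m\sum_i\langle u_i,x_i^+-x_i^-\rangle.$$
The Fenchel inequality reads $\langle\zeta,v\rangle\le e(v)+(I_f)^*(\zeta)-(I_f)^*(0)$ for all $v\in X$. Combining it with (12), we get
$$\frac1m\sum_i\big(\theta\langle u_i,x_i^+-x_i^-\rangle-(1-\theta)\varepsilon_i\big)\le\frac12\,\mathbb E_d\,e\big(y(x(w+d))\big)+\frac12\,\psi(t_1^-,\dots,t_m^-).$$
The supremum of the left-hand side over all choices is $\Delta^-$. The same argument, with $U_{t_i^+}$ and $-\zeta$, treats $\Delta^+$. Thus
$$\Delta^\pm\le\frac12\,\mathbb E_d\,e\big(y(x(w+d))\big)+\frac12\,\psi(t_1^\pm,\dots,t_m^\pm).\tag{15}$$

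*Step 3.* Insert (15) in (14). By (5), every term is now measurable and has an integrable lower bound, so we may take expectations. By Fubini's theorem, Lemma 3.1(i) and the convexity of $I_f$,
$$\mathbb E\,f_{t_i^\mp}\big(y(x_i^\pm)\big)=\mathbb E\,I_f\big(y(x_i^\pm)\big)\ge\alpha+R(w).$$
The first term on the right of (14) has expectation $(1-\theta)I_f(z)=(1-\theta)\alpha$. By Lemma 3.1(ii), the second has expectation at most $\theta(\alpha+\eta)$. Cancelling $\alpha$ gives (13). □

## 4. Error bounds for $I_f$ and their optimality

We first show why the averaging in (7) is needed. The integrand below comes from [17].

**Example 4.1.** Let $X=\ell^2$, with closed unit ball $B$ and canonical basis $(e_k)$. Let $T=\{0,1\}^{\mathbb N}$ carry the fair coin measure, and put
$$f_t(x):=\mathrm i_B(x)+\big\|(t(k)x_k)_k\big\|.$$
By Jensen's inequality, $I_f(x)\ge\frac12\|x\|$, so $I_f$ has a sharp minimum at $0$. Almost surely there is a first index $k$ at which $t_1,\dots,t_m$ all vanish. Then $a:=e_k$ is a $0$-solver, yet $I_f(a)-\inf I_f=\frac12$ for every $m$.

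Our first theorem imposes no continuity condition. It allows a common part $h$ of the functions $f_t$ to be set aside, for instance a deterministic constraint. The choice $h=0$ is always possible. The upper integral $\int^*$ of a nonnegative function is the infimum of the integrals of its measurable majorants.

**Theorem 4.2.** *Assume (5), and write $f_t=h+\varphi_t$ with $h,\varphi_t\in\Gamma_0(X)$. Let $\theta\in\,]0,1]$ and $z\in\operatorname{dom}I_f$, with $z$ a minimizer of $I_f$ if $\theta<1$. Define*
$$\Omega(s):=\int_{T^m}^*\sup\Big\{D_{I_f}(s;u)-\frac{2(1-\theta)}m\sum_i\varepsilon_i:\ \varepsilon_i\ge0,\ u_i\in\partial_{\varepsilon_i}\varphi_{t_i}(z)\Big\}\,d\mu^m.$$
*Then, for all $s_1,\dots,s_J>0$ with $\sum_j1/s_j\le1/4$,*
$$\mathbb E\,I_f\big(z+\theta(\hat x-z)\big)-\inf I_f\le2\eta+\sum_{j=1}^J2^{-j}\Omega(s_j)+2^{-J}R_0,\tag{16}$$
*where $R_0=\int_{T^m}I_f(z+\theta(a-z))\,d\mu^m-\inf I_f$. In particular, the left-hand side is at most $2\eta+\Omega(4J)+2^{-J}R_0$ for every $J\ge1$.*

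**Proof.** The supremum defining $\Omega(s)$ is nonnegative, because $D_{I_f}\ge0$ and the $\varepsilon_i$ can be arbitrarily small. Use the admissible triple of Lemma 3.2(i). Put $r_0:=0$, $r_j:=r_{j-1}+4/s_j\le1$, and
$$M_j:=\sup\{R(w):\ \|w\|_\infty\le r_j\}.$$
For $\|w\|_\infty\le r_{j-1}$, take $\delta:=4/s_j$ and $d:=\delta\xi$. The first two terms of (12) then equal $D_{I_f}(s_j;u)$, for either sign. Hence $\psi$ may be any measurable majorant of the supremum defining $\Omega(s_j)$, and (13) gives
$$M_{j-1}\le\eta+\tfrac12M_j+\tfrac12\Omega(s_j).$$
Now $M_0=R(0)$ is the left-hand side of (16), and $M_J\le R_0$ by (11). Iterating proves (16). The last assertion is the case $s_j\equiv4J$. □

Estimate (4) corresponds to $h=0$ and $\theta=\frac12$. For $\theta=1$, the theorem concerns $\hat x$ itself, and $u_i$ runs over $\operatorname{dom}\varphi_{t_i}^*$. Since $\hat x$ does not depend on $h$, $z$, $\theta$ or the $s_j$, all these bounds hold simultaneously.

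Under a Lipschitz condition on the fluctuations, the bound depends only on $I_f$ and $G$, and has no remainder.

**Theorem 4.3.** *Assume (5), and suppose that $f$ has $G$-Lipschitz fluctuations. Then, for every $\eta$-solver,*
$$\mathbb E\,I_f(\hat x)-\inf I_f\le2\eta+\sum_{j\ge1}2^{-j}\,\omega_{I_f}\big(4j(j+1)\big).\tag{17}$$

**Proof.** Write $F:=I_f$ and $\omega:=\omega_F$. We may assume that the series converges, so that $\omega(2)<+\infty$. Repeat the preceding proof with the triple of Lemma 3.2(ii), the constant function $\psi=\omega(s_j)$, and $s_j=4j(j+1)$. This gives (16) with $\theta=1$ and $\Omega=\omega$, for every $J$. It remains to show that $R_0<+\infty$.

Fix $z\in\operatorname{dom}F$ and $g\in G$, and take $u=(g,\dots,g)$ in (2). Each pair of opposite sign vectors makes a nonnegative contribution to $D_F(2;u)$. Keeping only the two constant sign vectors, we obtain
$$F^*(2g)+F^*(-2g)-2F^*(0)\le2^m\omega(2).$$
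Add the Fenchel inequalities for $(x,2g)$ and $(z,-2g)$, and take the supremum over $g$. This gives
$$2\sigma_G(x-z)\le e(x)+e(z)+2^m\omega(2)\quad\text{for all }x\in X.\tag{18}$$
Almost everywhere $a\in\operatorname{dom}F$, and (9) together with the $\eta$-minimality of $a$ yields
$$e(a)\le e(z)+\eta+\sigma_G(a-z).$$
By (18), $e(a)\le3e(z)+2\eta+2^m\omega(2)$. Hence $R_0$ is finite, and we let $J\to\infty$. □

**Example 4.4.** (Example 4.1, continued) Take $h=\mathrm i_B$ and $\theta=1$ in Theorem 4.2. Then $\operatorname{dom}\varphi_t^*\subset B$ and $(I_f)^*(\zeta)\le(\|\zeta\|-\frac12)^+$. For $u_i\in B$, the Hoeffding inequality in Hilbert spaces [16] states that
$$\mathbb P\Big(\Big\|\frac1m\sum_i\xi_iu_i\Big\|\ge r\Big)\le2e^{-mr^2/2}.$$
Therefore $\Omega(s)\le2s\,e^{-m/(8s^2)}$. With $J=\lceil m^{1/3}\rceil$ we get
$$\mathbb E\,I_f(\hat x)\le Ce^{-cm^{1/3}}$$
for absolute constants $C,c>0$. Each of the points being averaged has error $\frac12$.

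We turn to the converse of Theorem 4.3. A *rule* is any map, possibly randomized, that assigns a point of $X$ to the observations $(t_k,f_{t_k})_{k\le2m}$. Its *error* is the expected value of $I_f-\inf I_f$ at that point. A rule tailored to one objective has no error on it, so a local lower bound must involve perturbations of that objective. Linear ones suffice.

**Theorem 4.5.** *Let $F\in\Gamma_0(X)$ be bounded below. Let $G\subset X^*$ be nonempty, symmetric and convex, with $\omega_F(1)<+\infty$. Then there is a finite family $(f^b)_b$ of integrands on a finite probability space with the following properties.*

(i) *Each $f^b$ satisfies (5) and has $G$-Lipschitz fluctuations, and $I_{f^b}=F-\zeta_b$ for some $\zeta_b\in\frac12G$.*

(ii) *For $s\ge\frac12$, the average over $b$ of $\omega_{F-\zeta_b}(s)$ is at most $\omega_F(2s)$.*

(iii) *The average over $b$ of the error of any rule on $f^b$ is at least $\frac13\,\omega_F(1/16)$. This holds even if the rule knows $F$, $G$ and the family.*

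**Proof.** Choose $u\in G^m$ such that $D_F(1/16;u)\ge\frac56\omega_F(1/16)$. Let $T:=\{1,\dots,m\}\times\{1,\dots,32\}$ carry the uniform measure. For $b\in\{-1,1\}^T$, define
$$f^b_{(i,l)}:=F-\tfrac12b_{il}u_i,\qquad\zeta_b:=\frac1{64m}\sum_{i,l}b_{il}u_i.$$
We denote the average over $b$ by $\mathbb E_b$.

(i) Since $\omega_F(1)<+\infty$, the conjugate $F^*$ is finite on $G$, so (5) holds. Clearly $I_{f^b}=F-\zeta_b$ and $\zeta_b\in\frac12G$. On $\operatorname{dom}F$, the difference $f^b_{(i,l)}-I_{f^b}$ is the linear form $\zeta_b-\frac12b_{il}u_i$, which belongs to $G$.

(ii) The conjugate of $F-\zeta_b$ is $F^*(\zeta_b+\cdot)$. By convexity,
$$\omega_{F-\zeta_b}(s)\le\tfrac12F^*(2\zeta_b)+\tfrac12\big(\omega_F(2s)+F^*(0)\big)-F^*(\zeta_b).$$
The vector $2\zeta_b$ is the mean over $l$ of the vectors $\frac1m\sum_ib_{il}u_i$. Hence $\mathbb E_bF^*(2\zeta_b)\le F^*(0)+\omega_F(1)$. Also, $\mathbb E_bF^*(\zeta_b)\ge F^*(0)$ by Jensen's inequality. The average is thus at most $\frac12\omega_F(1)+\frac12\omega_F(2s)\le\omega_F(2s)$.

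(iii) The sums $\sum_lb_{il}$, $1\le i\le m$, have the joint law of $\xi_iN_i$, where $N_i:=|\sum_lb_{il}|$ and $\xi$ is independent of $b$. Moreover,
$$\mathbb E_bN_i=32\binom{32}{16}2^{-32}>4.$$
Jensen's inequality in the variables $N_i$ gives
$$\mathbb E_bF^*(\zeta_b)\ge F^*(0)+D_F(1/16;u)\ge F^*(0)+\tfrac56\,\omega_F(1/16).\tag{19}$$

Now fix the sampled indices and the internal randomness of the rule. The indices form a set $A\subset T$ with at most $2m$ elements. The output $x_b$ of the rule depends only on the signs $b_{il}$ with $(i,l)\in A$. Put
$$\zeta_b^A:=\frac1{64m}\sum_{(i,l)\in A}b_{il}u_i.$$
Averaging first over the other signs, we find
$$\mathbb E_bI_{f^b}(x_b)=\mathbb E_b\big[F(x_b)-\langle\zeta_b^A,x_b\rangle\big]\ge-\mathbb E_bF^*(\zeta_b^A).$$
Split $A$ into two sets with at most $m$ elements each. Since $0\in G$, the vector $\zeta_b^A$ is the midpoint of two sums of the form $\frac1{32m}\sum_{k\le m}\xi_kv_k$ with $v_k\in G$. By convexity and (8),
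$$\mathbb E_bF^*(\zeta_b^A)\le F^*(0)+\omega_F(1/32)\le F^*(0)+\tfrac12\,\omega_F(1/16).\tag{20}$$
Finally, $\inf I_{f^b}=-F^*(\zeta_b)$. Subtracting (20) from (19) proves (iii). □

Combining the last two theorems identifies the local error up to a constant.

**Corollary 4.6.** *In the setting of Theorem 4.5, suppose that, for some $\Lambda\ge2$,*
$$\omega_F(2s)\le\Lambda\,\omega_F(s)\quad\text{for all }s\ge1/16.\tag{21}$$
*There is a constant $C$, depending only on $\Lambda$, such that the following hold.*

(i) *For every $f$ satisfying (5), with $G$-Lipschitz fluctuations and $I_f=F$, the error of $\hat x$ is at most $2\eta+C\omega_F(1)$.*

(ii) *On the family of Theorem 4.5, the average error of $\hat x$ is at most $2\eta+C\omega_F(1)$, and that of every rule is at least $\omega_F(1)/C$.*

**Proof.** By (21), $\omega_F(s)\le\Lambda s^{\log_2\Lambda}\omega_F(1)$ for $s\ge1$. Hence
$$\sum_{j\ge1}2^{-j}\omega_F\big(8j(j+1)\big)\le C\omega_F(1).$$
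Both upper bounds now follow from (17), the second with the help of Theorem 4.5(ii). The lower bound follows from Theorem 4.5(iii), because $\omega_F(1)\le\Lambda^4\omega_F(1/16)$. □

**Remark 4.7.** Suppose that $z$ minimizes $F$, and that $P(v):=F(z+v)-F(z)$ satisfies $P(2v)\ge2^rP(v)$ for some $r>1$ and all $v$. Then $P^*(2^{r-1}\zeta)\le2^rP^*(\zeta)$. So (21) holds with $\Lambda$ depending only on $r$, whatever $G$ and $m$ are. This covers finite sums of indicator functions of convex sets containing $z$ and of powers greater than one of seminorms of $x-z$.

The next two corollaries make the bounds explicit. In the first, neither the functions nor the norm need be uniformly convex. By [11], the space need not even be reflexive.

**Corollary 4.8.** *Let $X$ be a separable Banach space whose dual has type $q\in\,]1,2]$ with constant $\tau$; that is, for all finite families in $X^*$,*
$$\Big(\mathbb E_\xi\Big\|\sum_i\xi_iu_i\Big\|^2\Big)^{1/2}\le\tau\Big(\sum_i\|u_i\|^q\Big)^{1/q}.$$
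*Assume (5), and (9) with $G=LB_{X^*}$. Suppose that*
$$I_f(x)\ge I_f(z)+\frac\gamma r\|x-z\|^r\quad\text{for all }x\in X,$$
*where $z\in\operatorname{dom}I_f$, $\gamma>0$ and $r>1$. Then, with $p:=r/(r-1)$ and a constant $C_r$ depending only on $r$,*
$$\mathbb E\,I_f(\hat x)-\inf I_f\le2\eta+C_r\,\gamma^{1-p}(\tau L)^p\,m^{-p(1-1/q)}.$$

**Proof.** The growth condition gives
$$(I_f)^*(\zeta)-(I_f)^*(0)\le\langle\zeta,z\rangle+\frac1p\gamma^{1-p}\|\zeta\|^p.$$
By Kahane's inequality [14, Theorem 4.7], the $L^p$-norm of a Rademacher sum is at most $K_p$ times its $L^2$-norm. Therefore
$$\omega_{I_f}(s)\le\frac1p\gamma^{1-p}\big(sK_p\tau Lm^{1/q-1}\big)^p,$$
and (17) applies. □

The second corollary requires no Lipschitz condition. Its hypotheses on the data are all centered at the minimizer.

**Corollary 4.9.** *Let $X$ be a separable Hilbert space. Assume (5), and write $f_t=h+\varphi_t$ as in Theorem 4.2. Suppose that, for some $z\in\operatorname{dom}I_f$, $\kappa>0$ and nonnegative $\ell\in L^2(T)$, we have for a.e. $t$ and all $v\in X$*
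$$I_f(z+v)\ge I_f(z)+\tfrac12\|v\|^2,\qquad\varphi_t(z+v)\le\varphi_t(z)+\ell(t)\|v\|+\tfrac\kappa2\|v\|^2.$$
*Then, with $J:=\lfloor m/(64\kappa)\rfloor$,*
$$\mathbb E\|\hat x-z\|^2\le16\eta+\frac{2048}m\int_T\ell^2\,d\mu+2^{2-J}\int_{T^m}\big(I_f(a)-\inf I_f\big)\,d\mu^m.\tag{22}$$

**Proof.** Use the triple of Lemma 3.2(i) with $\theta=\frac12$. Then $R(0)\ge\frac18\mathbb E\|\hat x-z\|^2$ and $R_0\le\frac12\int e(a)\,d\mu^m$. The case $J=0$ follows from (11), so let $J\ge1$.

If $u\in\partial_\varepsilon\varphi_t(z)$, then $(\|u\|-\ell(t))\lambda\le\frac\kappa2\lambda^2+\varepsilon$ for all $\lambda>0$. Hence $\|u\|\le\ell(t)+\sqrt{2\kappa\varepsilon}$, and
$$\|u\|^2\le2\ell(t)^2+4\kappa\varepsilon.$$
Moreover, $(I_f)^*(\zeta)-(I_f)^*(0)\le\langle\zeta,z\rangle+\frac12\|\zeta\|^2$. Consequently, if $\delta^2\ge32\kappa/m$, the left-hand side of (12) is at most
$$\frac8{m^2\delta^2}\sum_i\|u_i\|^2-\frac1m\sum_i\varepsilon_i\le\frac{16}{m^2\delta^2}\sum_i\ell(t_i)^2.\tag{23}$$

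This bound depends on $d$ only through its variance, which lets us take more steps than in Theorem 4.2. For $1\le j\le J$, put
$$\delta_j^2:=\frac1{2j(j+1)}+\frac1{2J},\qquad r_j:=(\delta_1^2+\dots+\delta_j^2)^{1/2}\le1,$$
and let $r_0:=0$. Then $\delta_j^2\ge32\kappa/m$. Define
$$M_j:=\max\{R(w):\ w\in\{-r_j,r_j\}^m\}.$$
Given $w\in\{-r_{j-1},r_{j-1}\}^m$, choose independent centered variables $d_i$ with $w_i+d_i\in\{-r_j,r_j\}$. Their variance is $r_j^2-r_{j-1}^2=\delta_j^2$. Proposition 3.3 and (23) give
$$M_{j-1}\le\eta+\frac12M_j+\frac12\cdot\frac{32j(j+1)}m\int_T\ell^2\,d\mu.$$
Since $\sum_{j\ge1}2^{-j}j(j+1)=8$, iteration yields
$$R(0)\le2\eta+\frac{256}m\int_T\ell^2\,d\mu+2^{-J}R_0,$$
which implies (22). □

The norm in Corollary 4.9 can be adapted to the problem. Take $\|v\|^2=\langle Hv,v\rangle$ on $\mathbb R^n$, with $H$ positive definite, and suppose that the $\varphi_t$ have $\kappa$-Lipschitz gradients for this norm. After moving a linear form into $h$, the gradients at $z$ are centered, with some covariance $\Sigma$. One can then take $\int\ell^2\,d\mu=\operatorname{tr}(H^{-1}\Sigma)$, the instance-dependent quantity familiar from smooth problems.

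The remainders in (16) and (22) cannot be omitted.

**Example 4.10.** Let $T=\{1,\dots,n\}$, $n\ge2$, carry the uniform measure, and let $X=\mathbb R^n$ with $\|v\|^2=\frac1n\sum_kv_k^2$. For $z\in\{-1,1\}^n$, take
$$h=\mathrm i_{[-1,1]^n},\qquad\varphi_t(x)=\tfrac12(x_t-z_t)^2.$$
Corollary 4.9 applies with $\ell=0$ and $\kappa=n$. For $\theta=\frac12$, estimate (23) shows that $\Omega(s)=0$ whenever $s^2\le m/(2n)$.

However, each coordinate of $z$ remains unobserved with probability $(1-1/n)^{2m}$. Averaged over $z$, the mean squared distance from $z$ to the output of any rule is therefore at least $(1-1/n)^{2m}\ge2^{-4m/\kappa}$. Thus the exponent in (22) is optimal up to a constant factor.

**Remark 4.11.** We close with the limits of these results.

- They concern the number of sampled functions, not the cost of computation: (7) involves $2^m$ finite sums.
- Optimality for every objective is proved only under (9) and (21). Without (21), we do not know whether the series in (17) can be replaced by a single term.
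- The right-hand side of (16) may be infinite, for instance when the domains of the $f_t$ vary. In that case one can pass to a minorant, because the proof of Theorem 4.2 uses the solver only through (6). If $g\le f$ is a convex normal integrand satisfying (5), then (16) holds for $g$ with the same point $\hat x$, and with $\eta+\inf I_f-\inf I_g$ in place of $\eta$.
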